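\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[left=1in,right=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\Pr{\mathrm{Pr}}
\def\E{\mathrm{E}}
\def\W{\mathcal{W}}
\def\vol{\mathrm{vol}}
\def\FDR{\mathrm{FDR}}
\def\FDP{\mathrm{FDP}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf SAW: Shtarkov-Adjusted Weighting and the Limits of Learning Weights in Large-Scale Spatial Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial multiple testing procedures gain power by weighting the $p$-values. A natural way to choose the weights is to try every member of a class and keep the one with the most discoveries, but this uses the data twice. We show that, for every class of weights, the resulting false discoveries obey a sharp finite-sample moment inequality that extends the Benjamini-Hochberg theorem. Its constants are Shtarkov sums, which measure redundancy in universal data compression. The inequality allows positive local dependence and leads to the {\bf S}htarkov-{\bf A}djusted {\bf W}eighting (SAW) procedure, which controls the false discovery rate (FDR) without masking or sample splitting. We then characterize the classes that can be learned. For independent $p$-values, small thresholds and $r\to\infty$ discoveries, three properties are equivalent: some procedure controls the FDR and keeps up with the best fixed weights; simply maximizing the number of discoveries controls the FDR; and the class can be compressed with redundancy $o(r)$ when a vanishing fraction of erasures is allowed. Explicit bounds are given for power, filter, blockwise, monotone and smooth weights.
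\end{abstract}

\newpage
\section{Introduction}

In brain imaging, climate science and genomics, one hypothesis is tested at each of many locations, and the signals tend to gather in regions that are not known beforehand. A procedure that finds these regions can spend its error budget there. Usually the only information about the regions is in the $p$-values being tested, so a chance concentration of small null $p$-values can attract the budget as well.

The standard error criterion is the false discovery rate (FDR), and the standard method is the BH procedure (Benjamini \& Hochberg, 1995). Its guarantee survives when the $p$-values are divided by fixed weights (Genovese {\it et al.,} 2006; Blanchard \& Roquain, 2008). The best weights depend on the unknown non-null distributions (Roquain \& van de Wiel, 2009), so in practice they must be learned.

Finite-sample guarantees for learned weights have mostly been obtained by hiding part of the data from the learner. Lei \& Fithian (2018) mask the $p$-values, and Ignatiadis \& Huber (2021) split the hypotheses into folds. Li \& Barber (2019) fit the weights to censored $p$-values and bound the excess FDR by a Rademacher complexity. For recent work, see Perets \& Mannor (2026) and Oh (2026). The spatial procedure LAWS (Cai {\it et al.,} 2022) plugs in a kernel estimate of the local sparsity level and is justified asymptotically.

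A more direct rule is to try all the weights in a class and keep those that give the most discoveries. The STRAW procedure of Wang {\it et al.} (2023) raises the LAWS weights to the power $1/k$ and selects $k$ in this way, although its FDR analysis treats the selected value as fixed. The same idea is used to choose the cutoff in independent filtering (Bourgon {\it et al.,} 2010; Love {\it et al.,} 2014). The closest theory we know concerns a fixed number of groups, for which the rule is asymptotically valid (Zhao \& Zhang, 2014; Ignatiadis {\it et al.,} 2016; Durand, 2019). It is also known to overfit when the class is large. This leaves two questions. How much does the rule inflate the FDR for a given class? When it fails, could a more careful procedure succeed?

This paper answers both questions for arbitrary classes of weights. Our first contribution is a moment inequality for the rule, with best possible constants (Theorem 1). It yields the {\bf S}htarkov-{\bf A}djusted {\bf W}eighting (SAW) procedure, which controls the FDR in finite samples under positive local dependence (Theorem 2). Our second contribution is a formula for the worst-case FDR under independence, together with a proof that no procedure making as many discoveries does better (Theorem 3). Our third contribution is a characterization of the learnable classes (Theorem 4). If any procedure can learn a class at no asymptotic cost, then the rule used by STRAW learns it, and this happens exactly when the class is compressible. The statement is analogous to the characterization of uniform convergence by entropy in Vapnik \& Chervonenkis (1971). To our knowledge, no necessary and sufficient condition was previously available for weighted multiple testing.

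Section 2 sets up the problem and states the four theorems. Section 3 applies them to five classes of weights, including that of STRAW. Section 4 discusses their scope. All proofs are in the Appendix.

\section{Statistical Methods}

\subsection{Problem Formulation}

Let $\mathbb{S}$ be a set of $m$ locations. At each $s\in\mathbb{S}$ we observe a $p$-value $p(s)$. We write $\theta(s)=0$ if the null hypothesis at $s$ is true and $\theta(s)=1$ otherwise; these states may be fixed or random. If a procedure makes $R$ discoveries, of which $V$ are false, then
\[
\FDP=\frac{V}{R\vee1}\quad\text{and}\quad\FDR=\E(\FDP).
\]
Fix known numbers $a(s)\in(0,1]$. The default is $a\equiv1$. If the local sparsity levels $\pi_1(s)=\Pr(\theta(s)=1)\in(0,1)$ are known, one may take $a=1-\pi_1$. A {\it weight vector} is a function $w\geq0$ on $\mathbb{S}$ with $\sum_s a(s)w(s)=1$. A {\it class} $\W$ is any nonempty closed set of weight vectors, specified before the $p$-values are seen.

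\subsection{Selecting Weights by the Number of Discoveries}

For $c>0$, let
\[
N_w(c)=\#\{s:p(s)\leq c\,w(s)\},\qquad Z(c)=\max_{w\in\W}N_w(c).
\]
Given critical values $0<c_1\leq\cdots\leq c_m$, consider the decision rule
\begin{equation}\label{rule}
\text{let }R=\max\{r:Z(c_r)\geq r\};\quad\text{then reject all $s$ with }p(s)\leq c_R\,\widehat w(s),
\end{equation}
where $\widehat w$ attains the maximum in $Z(c_R)$. If there is no such $r$, then $R=0$ and nothing is rejected. Since $R$ is maximal, exactly $R$ hypotheses are rejected.

When $c_r=\alpha r$ and $\W=\{w\}$, rule \eqref{rule} is the $w$-weighted BH procedure at level $\alpha$. When $c_r=\alpha r$ and $\W$ is general, it reports the weighted BH procedure with the most discoveries, and we call it the {\it tuned BH procedure}. For example, take $a=1-\pi_1$ and
\begin{equation}\label{straw}
w_k(s)\propto\left(\frac{\pi_1(s)}{1-\pi_1(s)}\right)^{1/k},
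\end{equation}
with $k$ ranging over a subset of $(0,\infty)$. The tuned BH procedure is then the oracle STRAW procedure, without its truncation of the weighted $p$-values at one.

\subsection{Shtarkov Numbers}

Give $\mathbb{S}\times[0,\infty)$ the measure $a(s)\,dy$. Each weight vector defines a region $\Omega_w=\{(s,y):y\leq w(s)\}$ of volume one. A {\it list} of length $j$ is a sequence $(s_1,y_1),\ldots,(s_j,y_j)$ with distinct locations. It is {\it covered} if all its entries lie in $\Omega_w$ for a single $w\in\W$. The $j$th {\it Shtarkov number} of the class is the volume of the covered lists:
\[
S_j=\sum_{s_1,\ldots,s_j\ \mathrm{distinct}}a(s_1)\cdots a(s_j)\;\vol\Big(\bigcup_{w\in\W}\ \prod_{i=1}^j[0,w(s_i)]\Big).
\]
We also use the classical Shtarkov sum, in which locations may repeat:
\[
C_j=\sum_{s_1,\ldots,s_j}\ \max_{w\in\W}\ \prod_{i=1}^ja(s_i)w(s_i).
\]

\begin{remark}
These quantities can be read as follows.
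\begin{enumerate}[(a)]
\item $S_j$ is the effective size of the class as seen by $j$ discoveries. It is at most $|\W|$, and $S_1=\sum_sa(s)\max_ww(s)$ lies between $1$ and $m$.
\item Regard each $a(\cdot)w(\cdot)$ as a probability distribution on $\mathbb{S}$. Then $\log C_j$ is the minimax redundancy of the class: the smallest worst-case excess length of a code for $j$ locations over the best code from the class (Shtarkov, 1987).
\item $\log S_j$ is the same redundancy for lists, relative to the uniform distributions on the regions $\Omega_w$.
\end{enumerate}
\end{remark}

The next result converts any bound on the classical redundancy into a bound on $S_j$.

\begin{proposition}
For every class and every $j\geq1$, $\ \log S_j\leq\log C_j+2\sqrt{j\log C_j}$.
\end{proposition}

\subsection{False Discoveries After Selection}

Join some pairs of locations by edges, so that each location has at most $b-1$ neighbours. Call $J\subset\mathbb{S}$ {\it separated} if it contains no two neighbours. The following assumptions are made for every separated set $J$.

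\begin{enumerate}
\item[(A1)] $\Pr(\theta=0\text{ on }J)\leq\prod_{s\in J}a(s)$. Given that $\theta=0$ on $J$, the $p$-values $p_J=\{p(s)\}_{s\in J}$ are independent and uniform on $[0,1]$.
\item[(A2)] Given that $\theta=0$ on $J$ and $p_J=x$, the law of the whole vector $p$ is stochastically nondecreasing in $x$.
\end{enumerate}

\begin{remark}
The first part of (A1) is vacuous if $a\equiv1$, and it holds with $a=1-\pi_1$ if the states are independent. The remaining conditions hold with $b=1$ if, given the states, the $p$-values are independent and the null ones are uniform. They also hold for one-sided tests in a Gaussian field whose correlations are nonnegative and vanish between non-neighbours, since the regression on a separated set then has nonnegative coefficients. White noise smoothed by a nonnegative kernel of bounded support is an example. The correlations need not be known.
\end{remark}

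Write $(v)_{j,b}=\prod_{i=0}^{j-1}(v-ib)_+$, so that $(v)_j=(v)_{j,1}$ is the falling factorial. The ratios below are taken to be zero when $R=0$.

\begin{theorem}
Let $\W$ be any class and let $j\geq1$.
\begin{enumerate}[(a)]
\item Under Assumptions (A1) and (A2), rule \eqref{rule} satisfies
\begin{equation}\label{moment}
\E\left[\frac{(V)_{j,b}}{c_R^{\,j}}\right]\leq S_j .
\end{equation}
\item The constant is best possible for every class with $a\equiv1$. If all $p$-values are null and independent, $b=1$ and $c_r=\alpha r$, then the left side of \eqref{moment} tends to $S_j$ as $\alpha\to0$.
\item Assume only (A1). Consider any procedure whose $R$ discoveries all satisfy $p(s)\leq c_Rw(s)$ for some $w\in\W$, chosen from the data in any way. Then \eqref{moment} holds with $S_j\{1+j\log(c_m/c_1)\}$ on the right.
\end{enumerate}
\end{theorem}

For a single weight vector $S_j\leq1$, and the case $j=1$ is the weighted BH theorem. The higher moments of the unweighted BH procedure were studied by Ferreira \& Zwinderman (2006). Part (a) rests on a multivariate form of the dependency control lemma of Blanchard \& Roquain (2008), and the logarithm in part (c) corresponds to that of Benjamini \& Yekutieli (2001). Maximizing the number of discoveries avoids this logarithm because the maximum is monotone in the $p$-values, even though the selected weights are not.

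Let $\FDR_r=\E[\FDP\cdot I(R\geq r)]$, which is the FDR when fewer than $r$ discoveries are not reported. Since $(V)_{j,b}\geq\{V-(j-1)b\}_+^j$, part (a) and Jensen's inequality show that the tuned BH procedure satisfies
\begin{equation}\label{fdr}
\FDR\leq\alpha S_1\qquad\text{and}\qquad\FDR_r\leq\inf_{j\geq1}\left\{\alpha S_j^{1/j}+\frac{(j-1)b}{r}\right\}.
\end{equation}

\subsection{Threshold Selection and the SAW Procedure}

Inequality \eqref{moment} holds for all critical values, so they can be chosen to restore exact control. Let $\overline S_j\geq S_j\vee1$ be any upper bounds, and fix a small $\delta\in(0,1)$.

\begin{algorithm}[htp]
\begin{enumerate}[1.]
\item For $r=1,\ldots,m$, compute
\[
c_r=\max_{j\geq1}\left\{\frac{\delta}{(j+1)\overline S_j}\right\}^{1/j}\left\{\frac{\alpha r}{1+\delta}-(j-1)b\right\}.
\]
\item Find the largest $R$ such that $N_{\widehat w}(c_R)\geq R$ for some $\widehat w\in\W$.
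\item Reject the null hypotheses with $p(s)\leq c_R\,\widehat w(s)$, or none if there is no such $R$.
\end{enumerate}
\caption{The SAW procedure}
\end{algorithm}

\begin{theorem}
Under Assumptions (A1) and (A2), the SAW procedure has $\FDR\leq\alpha$ for every $m$. Moreover, the level $\alpha_r=c_r/r$ satisfies
\[
\alpha_r\geq\alpha-\alpha\delta-\inf_{j\geq1}\left\{\frac{\alpha}{j}\log\frac{(j+1)\overline S_j}{\delta}+\frac{(j-1)b}{r}\right\}.
\]
On every data set, if the $w$-weighted BH procedure at level $\alpha_r$ makes $R_w\geq r$ discoveries for some $w\in\W$, then the SAW procedure makes at least $R_w$.
\end{theorem}

Thus SAW competes with the best weights in hindsight. Its loss of level is governed by the number of discoveries and the redundancy of the class.

\subsection{The Worst-Case FDR}

In Sections 2.6 and 2.7 we take $a\equiv1$. Let $\mathcal{M}$ be the set of models in which the states are fixed, the $p$-values are independent, and the null $p$-values are uniform. The non-null distributions are arbitrary. Let $M(c)=\E Z(c)$ when all the $p$-values are null, and let $\omega=\max_{w,s}w(s)$. The function $M$ can be simulated without data.

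\begin{theorem}
There is a universal constant $K_0$ with the following property. Let $\W$ be any class, $0<\alpha<1$ and $2\leq r\leq m$. Put $f=\min\{1,M(\alpha r)/r\}$.
\begin{enumerate}[(a)]
\item The tuned BH procedure at level $\alpha$ satisfies
\[
f-\frac rm-K_0\sqrt{\frac{\log r}{r}}\ \leq\ \sup_{\mathcal M}\FDR_r\ \leq\ f+K_0\sqrt{\frac{\log r}{r}}.
\]
\item The lower bound holds for $\sup_{\mathcal M}\FDR$ of every procedure that makes at least $r$ discoveries whenever the tuned BH procedure does.
\item For all $j,n\geq1$ and $0<c\leq1/(2\omega)$,
\[
S_n^{1/n}\exp\left(-\frac{2cS_1+1+\log n}{n}\right)\leq\frac{M(c)}{c}\leq S_j^{1/j}+\frac jc.
\]
\end{enumerate}
\end{theorem}

\subsection{Characterization of the Learnable Classes}

Now let $m\to\infty$, and let the class and the integer $r$ depend on $m$.

\begin{enumerate}
\item[(A3)] $r\to\infty$ and $r\omega\to0$.
\end{enumerate}

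\begin{remark}
Assumption (A3) says that the individual thresholds are small when $r$ discoveries are made. It implies $r/m\to0$, but it does not bound the ratios between weights. Suppose in addition that $S_1$ is bounded, and that $n^{-1}\log S_n\to\kappa$ for $n=\lceil tr\rceil$ and every $t>0$. Letting $t\to0$ and $t\to\infty$ in Theorem 3(c) shows that the worst-case $\FDR_r$ tends to $\min(1,\alpha e^{\kappa})$. The inflation factor is then the exponential of the redundancy rate.
\end{remark}

Two definitions are needed. A sequence of procedures, possibly randomized, is {\it responsive at level $\beta$} if the following holds along every subsequence. Whenever models in $\mathcal M$ and deterministic weights $w\in\W$ are such that the $w$-weighted BH procedure at level $\beta$ makes at least $r$ discoveries with probability tending to one, the procedure makes at least {\it one} discovery with probability tending to one. This is a minimal requirement for keeping up with the best fixed weights.

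For $0<\varepsilon<1$, consider measurable sets $\mathcal C$ of lists such that every covered list of length $n$ becomes a member of $\mathcal C$ after at most $\varepsilon n$ of its entries are erased. Let $S_n^{\varepsilon}$ be the infimum of the volume of $\mathcal C$, summed over the lengths of its lists. Clearly $S_n^{\varepsilon}\leq S_n$.

\begin{theorem}
Under Assumption (A3), the following are equivalent.
\begin{enumerate}[(i)]
\item For every $\alpha\in(0,1)$, the tuned BH procedure has $\limsup_m\sup_{\mathcal M}\FDR_r\leq\alpha$.
\item For some $\alpha\in(0,1)$, some sequence of procedures has $\limsup_m\sup_{\mathcal M}\FDR\leq\alpha$ and is responsive at every level $\beta<\alpha$.
\item $M(r)/r\to1$.
\item For all $t\in(0,1]$ and $\varepsilon\in(0,1)$, we have $\log S_n^{\varepsilon}\leq\varepsilon n$ for $n=\lceil tr\rceil$ and all large $m$.
\end{enumerate}
These conditions are implied by
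\begin{enumerate}
\item[(v)] $\log C_r=o(r)$,
\end{enumerate}
and they are equivalent to (v) if $S_1$ is bounded. Finally, if $\liminf_mM(r)/r>\Pi\geq1$, then every sequence of procedures that is responsive at level $\beta\in(0,1)$ satisfies
\begin{equation}\label{odds}
\liminf_{m\to\infty}\ \sup_{\mathcal M}\FDR\ \geq\ \frac{\Pi\beta}{1-\beta+\Pi\beta}.
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item Condition (ii) admits every procedure, including those that mask, split or use weights outside $\W$. None of these devices enlarges the family of learnable classes.
\item $S_1$ is bounded if all weights are $O(1/m)$. A class of this kind is therefore learnable from $r$ discoveries exactly when its minimax redundancy at length $r$ is $o(r)$.
\item Erasures are needed in general. Let $\W$ consist of the vectors that put mass $r^{-2}$ on one arbitrary location and spread the rest evenly, with $\log m\geq r^2$. Then $M(r)\leq r+1$, whereas $C_r\geq C_1\geq m/r^2$.
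\end{enumerate}
\end{remark}

\section{Examples}

For filter and monotone weights, rank the locations $1,\ldots,m$ by a known score, such as $\pi_1$ in decreasing order. Put $A_i=\sum_{l\leq i}a(l)$ and $L=\sum_ia(i)/A_i$. If $a\equiv1$, then $L\leq1+\log m$.

\begin{proposition}
The Shtarkov numbers satisfy the following bounds.
\begin{enumerate}[(a)]
\item For the closure of the power weights \eqref{straw}, $S_j\leq1+j(S_1-1)$.
\item For the filter weights $w_i(s)=I(s\leq i)/A_i$, $1\leq i\leq m$, $S_j\leq1+j(L-1)$.
\item For all weights that are constant on each of $G$ given blocks, $S_j\leq\binom{j+G-1}{j}$.
\item For all weights that are nonincreasing in the rank, $S_j\leq\exp(2\sqrt{jL})$.
\item Let $\mathbb{S}\subset[0,1]^d$. For all weights $w\propto e^g$ with $g$ in a fixed H\"older ball of smoothness $\sigma$, $S_j\leq\exp(Kj^{d/(d+\sigma)})$, where $K$ depends only on the ball.
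\end{enumerate}
\end{proposition}

Suppose that the ratio of $r$ to the relevant entry below tends to infinity. Then the second bound in \eqref{fdr} is at most $\alpha+o(1)$, and SAW has $\alpha_r\to\alpha$ if $\delta\to0$ slowly enough. The entries for filter and monotone weights are for $a\equiv1$.
\[
\begin{array}{ccccc}
\text{power}&\text{filter}&\text{blockwise}&\text{monotone}&\text{smooth}\\ \hline
b\log(2S_1)&\ b\log\log m\ &bG&b\log m&b
\end{array}
\]

\subsection{The Weights of STRAW}

If $\pi_1\in[\xi,1-\xi]$ and $k\geq B_1>0$, then $S_1\leq\{(1-\xi)/\xi\}^{2/B_1}$. Under (A1) and (A2), selecting $k$ is therefore asymptotically harmless as soon as $R/b\to\infty$ in probability, however fine the grid of values of $k$. With no restriction on $\pi_1$ or $k$, it is enough that $R/(b\log m)\to\infty$ in probability. In the simulations of Wang {\it et al.} (2023), $\pi_1$ takes only two values, so $S_j\leq j+1$.

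\subsection{Richer Classes}

The weights \eqref{straw} come from replacing the likelihood ratio by $p^{-k}$. If the non-null $p$-values share any nonincreasing density, then the thresholds of the local false discovery rate rule are nondecreasing in $\pi_1(s)$. They are thus a multiple of a monotone weight vector. Once the number of discoveries is large compared with $bL$, SAW can search all monotone weights at vanishing cost, and no surrogate for the likelihood ratio is needed. The blockwise and smooth classes with $a\equiv1$ need no knowledge of $\pi_1$ either.

Under independence, the orders for blockwise and monotone weights cannot be improved by any procedure.

\begin{proposition}
Let $a\equiv1$ and assume (A3). For blockwise weights, conditions (i)--(iv) of Theorem 4 hold if and only if $r/G\to\infty$. For monotone weights bounded by $m^{-1/2}$, they hold if and only if $r/\log m\to\infty$.
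\end{proposition}

\section{Discussion}

The cost of choosing weights by the number of discoveries is determined by how well the class can be compressed. Theorems 1 and 2 give this principle in finite samples and under local dependence. Theorem 4 shows that, in the regime it covers, compressibility is a requirement of the testing problem and not only of this selection rule.

The results have limits. Theorem 4 concerns independent $p$-values and small thresholds. When a constant fraction of the hypotheses is rejected, estimating the null proportion can offset some overfitting, and we have treated $a(s)$ as known. The characterization is a worst-case statement, so other procedures may do better under particular alternatives. The step from \eqref{moment} to Algorithm 1 is conservative for moderate $r$, and we report no numerical experiments. Finally, the maximization in \eqref{rule} can be done by dynamic programming for blockwise and monotone weights, but it may be expensive for other classes.

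\newpage
\section{Appendix}

\subsection*{A.1 Proof of Theorem 1}

\begin{lemma}
Let $\Gamma\subset[0,\infty)^j$ be compact, with $t\Gamma\subset\Gamma$ for $0\leq t\leq1$. Let $h:[0,1]^j\to\{0\}\cup[c_1,c_m]$ be measurable, and put
\[
\mathcal I=\int I\{h(x)>0,\ x\in h(x)\Gamma\}\,h(x)^{-j}\,dx.
\]
Then $\mathcal I\leq\vol(\Gamma)\{1+j\log(c_m/c_1)\}$. If $h$ is nonincreasing in each coordinate, then $\mathcal I\leq\vol(\Gamma)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma 1]
Use polar coordinates $x=te$, and let $\gamma=\max\{t:te\in\Gamma\}$. The direction $e$ contributes $\gamma^j/j$ to $\vol(\Gamma)$. It contributes $\int_Tt^{j-1}h(te)^{-j}dt$ to $\mathcal I$, where
\[
T=\{t>0:te\in[0,1]^j,\ t\leq\gamma h(te)\}.
\]
We may assume that $T$ is nonempty. On $T$ we have $h(te)\geq\max(c_1,t/\gamma)$ and $t\leq\gamma c_m$. The contribution is therefore at most $\gamma^j/j+\gamma^j\log(c_m/c_1)$, which gives the first bound.

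Now let $h$ be nonincreasing and put $t^*=\sup T$. If $t<t'\in T$, then $h(te)\geq h(t'e)\geq t'/\gamma$. Hence $h(te)\geq t^*/\gamma$ for all $t<t^*$, and the contribution is at most $(\gamma/t^*)^j\int_0^{t^*}t^{j-1}dt=\gamma^j/j$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 1]
Put $c_0=0$. For an ordered tuple $J=(s_1,\ldots,s_j)$ of distinct locations, let $\Gamma_J=\bigcup_{w\in\W}\prod_i[0,w(s_i)]$. This set is compact because $\W$ is. Each chosen location excludes at most $b$ further choices, so there are at least $(V)_{j,b}$ separated ordered tuples of false discoveries. Each of them satisfies $p_J\in c_R\Gamma_J$. Thus
\[
\frac{(V)_{j,b}}{c_R^{\,j}}\leq\sum_{J\ \mathrm{separated}}I(\theta=0\text{ on }J)\,\frac{I(R\geq1,\ p_J\in c_R\Gamma_J)}{c_R^{\,j}}.\eqno{(\mathrm A.1)}
\]

Fix $J$ and condition on $\theta=0$ on $J$. Let $h_u(x)$ be the $u$-quantile of $c_R$ given $p_J=x$. By (A1), the conditional expectation of the last fraction in (A.1) is the average, over $u\in(0,1)$, of the integral in Lemma 1 with $h=h_u$ and $\Gamma=\Gamma_J$. For rule \eqref{rule}, lowering a $p$-value cannot lower any $Z(c)$, so $R$ is nonincreasing in $p$. By (A2), each $h_u$ is then nonincreasing, and the conditional expectation is at most $\vol(\Gamma_J)$. Summing over $J$ and using the first part of (A1) proves (a). The other bound in Lemma 1 proves (c).

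For (b), $m$ and $j$ are fixed. The probability that $j+1$ of the $p$-values are at most $\alpha m$ is $O(\alpha^{j+1})$. This bounds $\Pr(R>j)$. It also bounds the probability that the event $\{p_J\in\alpha j\Gamma_J\}$ occurs for two different $j$-element sets $J$. Each of these events implies $R\geq j$, and for small $\alpha$ their probabilities sum to $(\alpha j)^jS_j/j!$. Since $V=R$,
\[
\E\left[\frac{(V)_j}{(\alpha R)^j}\right]\geq\frac{j!}{(\alpha j)^j}\Pr(R=j)\geq S_j-O(\alpha).
\]
Together with (a), this proves (b).
\end{proof}

\subsection*{A.2 Proof of Theorem 2}

\begin{proof}
Put $\gamma=\alpha/(1+\delta)$. The critical values are positive, because the term $j=1$ is, and they are nondecreasing. Suppose that $V>\gamma R$, and let $j$ attain the maximum defining $c_R$. Then $\gamma R>(j-1)b$, and
\[
\frac{V}{\gamma R}\leq y:=\frac{V-(j-1)b}{\gamma R-(j-1)b},\qquad y^j\leq\frac{\delta}{(j+1)\overline S_j}\cdot\frac{(V)_{j,b}}{c_R^{\,j}}.
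\]
Bernoulli's inequality gives $y\leq1+y^j/j$. Whether or not $V>\gamma R$, it follows that
\[
\FDP\leq\gamma\left\{1+\sum_{j\geq1}\frac{\delta}{j(j+1)}\cdot\frac{(V)_{j,b}}{\overline S_j\,c_R^{\,j}}\right\}.
\]
By Theorem 1(a), $\FDR\leq\gamma(1+\delta)=\alpha$.

The bound on $\alpha_r$ follows from $\alpha-\alpha\delta\leq\gamma\leq\alpha$ and $1-x\leq e^{-x}\leq1$ for $x\geq0$. The sequence $c_r/r$ is nondecreasing, since each term in the maximum is. If $R_w\geq r$, then $N_w(c_{R_w})\geq N_w(\alpha_rR_w)\geq R_w$, and so $R\geq R_w$.
\end{proof}

\subsection*{A.3 Proof of Theorem 3}

Let the $p$-values be independent. Let $Z$ be $Z(c)$, or the same maximum computed on a fixed subset of locations, and put $\mu=\E Z$. Deleting one location lowers $Z$ by $0$ or $1$, and at most $Z$ locations can lower it. Thus $Z$ is self-bounding, and the inequality of Boucheron {\it et al.} (2000) states that $\E e^{\lambda Z}\leq\exp\{\mu(e^\lambda-1)\}$ for all real $\lambda$. In particular, for $x>0$,
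\[
\Pr(Z\geq\mu+x)\leq\exp\left(-\frac{x^2}{2\mu+2x/3}\right),\qquad\Pr(Z\leq\mu-x)\leq\exp\left(-\frac{x^2}{2\mu}\right).\eqno{(\mathrm A.2)}
\]
Taking $t=k/\mu$ in $\binom Zkt^k\leq(1+t)^Z$, and using $k!\leq e\sqrt k\,(k/e)^k$, we also obtain
\[
\E(Z)_k\leq e\sqrt k\,\mu^k,\qquad k\geq1.\eqno{(\mathrm A.3)}
\]

\begin{lemma}
The ratio $M(c)/c$ is nonincreasing. If $0<c'<c\leq1/\omega$, then $M(c)\geq c$ and
\[
M(c)\geq(1-c\omega)M(c')+c-c'.
\]
Consequently, if (A3) holds and $M(r)/r\to1$, then $M(c)/c\to1$ whenever $c/r$ is bounded away from zero and infinity.
\end{lemma}

\begin{proof}[\bf Proof of Lemma 2]
Let $0<t<1$. Independently replace each uniform $p(s)$ by $tp(s)$ with probability $t$, and otherwise by a uniform variable on $(t,1]$. The new values are again independent and uniform. Each location counted by a maximizer at $c$ is counted at $tc$ with probability at least $t$. Hence $M(tc)\geq tM(c)$.

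A fixed $w$ gives $M(c)\geq c$. Next let all $y'(s)$ and $y''(s)$ be independent, and uniform on $[0,1/c']$ and $[0,1/(c-c')]$ respectively. Then $c\min\{y'(s),y''(s)\}$ is stochastically at least as large as a uniform variable, so
\[
M(c)\geq\E\max_w\#\{s:\min(y'(s),y''(s))\leq w(s)\}.
\]
Given $y'$, choose $w$ to maximize $Z'=\#\{s:y'(s)\leq w(s)\}$. The remaining locations have total weight at least $1-\omega Z'$. Through $y''$, they add at least $(c-c')(1-\omega Z')$ to the expected count. This gives the stated inequality.

For the last assertion, use $1\leq M(c)/c\leq M(r)/r$ if $c\geq r$, and $c\leq M(c)\leq\{M(r)-r+c\}/(1-r\omega)$ if $c<r$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 3]
{\bf Step 1: the upper bound.} We may assume that $f<1$ and that $\varepsilon:=(3\log r/r)^{1/2}\leq1$. Compute $Z$ after replacing the non-null $p$-values by independent uniform variables. Then $V\leq Z(\alpha R)$. Put $k_i=r(1+r^{-1/2})^i\geq r+i\sqrt r$. By Lemma 2, $M(\alpha k_i)\leq fk_i$. By (A.2),
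\[
\Pr\{Z(\alpha k_i)>(f+\varepsilon)k_i\text{ for some }i\geq1\}\leq\sum_{i\geq1}e^{-\varepsilon^2k_i/3}\leq\frac{1}{\sqrt r\log r}.
\]
Outside this event, $k_{i-1}\leq R\leq k_i$ implies $\FDP\leq(1+r^{-1/2})(f+\varepsilon)$. This proves the upper bound in (a).

{\bf Step 2: the lower bound.} Deleting $r$ randomly chosen locations retains on average at least a fraction $1-r/m$ of $Z(\alpha r)$. So there is a fixed set $J$ of $r$ locations such that the maximum count $Z'$ outside $J$ has null mean at least $\mu_0=(1-r/m)fr$. Let $v=\lfloor\mu_0-\sqrt{r\log r}\rfloor$. We may assume that $v>0$. Since $(\mu-v)^2/\mu$ increases for $\mu\geq v$, and $\mu_0\leq r$, (A.2) gives $\Pr(Z'<v)\leq r^{-1/2}$.

Make $r-v$ locations of $J$ non-null, with $p$-value zero, and make all other locations null. If $Z'\geq v$, then the tuned BH procedure makes at least $r$ discoveries. Any set of at least $r$ discoveries has $\FDP\geq v/r$. This proves (b) and the lower bound in (a).

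{\bf Step 3: part (c).} The points $(s,p(s)/c)$ form at least $(Z)_j$ covered lists of length $j$, and the expected number of such lists is at most $c^jS_j$. Since $(Z-j)_+^j\leq(Z)_j$, Jensen's inequality gives the upper bound.

For the lower bound, let $\overline w(s)=\max_ww(s)$. Consider the event that exactly $n$ locations have $p(s)\leq c\overline w(s)$, and that their points form a covered list. As $1-x\geq e^{-2x}$ for $0\leq x\leq1/2$, this event has probability at least $c^nS_ne^{-2cS_1}/n!$. On it, $(Z)_n=n!$. By (A.3), $c^nS_ne^{-2cS_1}\leq e\sqrt n\,M(c)^n$, which completes the proof.
\end{proof}

\subsection*{A.4 Proof of Theorem 4}

\begin{proof}
{\bf Step 1: (iii) implies (i), and (i) implies (ii).} Under (iii), Lemma 2 gives $M(\alpha r)/r\to\alpha$, so (i) follows from Theorem 3(a). For (ii), use the tuned BH procedure and report its discoveries only when $R\geq r$.

{\bf Step 2: proof of \eqref{odds}, and (ii) implies (iii).} Put $\lambda=(1-\beta)r/\Pi$. By Lemma 2, there is $\eta>0$ with $M(\lambda)\geq(1+2\eta)(1-\beta)r$ for all large $m$. Draw all $y(s)$ uniformly on $[0,1/\lambda]$ and all $U(s)$ uniformly on $[0,1]$, independently. If $y(s)\leq\omega$, make $s$ non-null and set $p(s)=\min\{\beta r\,y(s),U(s)\}$. Otherwise make $s$ null and set $p(s)=U(s)$. Given $y$, this is a model in $\mathcal M$.

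Call $y$ good if some $w\in\W$ has $y(s)\leq w(s)$ at $n_1=\lceil(1+\eta)(1-\beta)r\rceil$ locations. By (A.2), $y$ is good with probability tending to one. Fix a good $y$, such a $w$, and $n_1$ such locations. Then $N_w(\beta r)$ is at least $n_1$ plus the number of other locations with $U(s)\leq\beta rw(s)$. This sum has variance at most $r$ and mean at least
\[
n_1+\beta r(1-n_1\omega)\geq r+\eta(1-\beta)r-o(r).
\]
Uniformly over good $y$, the $w$-weighted BH procedure at level $\beta$ therefore makes at least $r$ discoveries with probability tending to one. Apply responsiveness to a sequence of good $y$ that nearly minimizes the probability of a discovery. It follows that a responsive procedure has $\Pr(R\geq1)\to1$ under the mixture over $y$.

Under this mixture the pairs $(\theta(s),p(s))$ are independent. The null part of the density of $p(s)$ equals $1-\lambda\omega$, and the non-null part is at most $\lambda/(\beta r)+\lambda\omega$. Hence, almost surely and for every $s$,
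\[
\Pr(\theta(s)=0\mid p)\geq x_m:=\frac{1-\lambda\omega}{1+\lambda/(\beta r)}\longrightarrow\frac{\Pi\beta}{1-\beta+\Pi\beta}.
\]
The FDR under the mixture is at least $x_m\Pr(R\geq1)$, and it is at most $\sup_{\mathcal M}\FDR$. This proves \eqref{odds}.

If (iii) fails, then \eqref{odds} applies along a subsequence with some $\Pi>1$. For $\beta$ close enough to $\alpha$, its right side exceeds $\alpha$. Thus (ii) fails.

{\bf Step 3: (iii) implies (iv).} We use the maximization itself to build the set $\mathcal C$. The idea of planting a set in noise and passing to a minimal part of it comes from Park \& Pham (2024); see also Mossel {\it et al.} (2022). Below we write $B_\varepsilon=\sum_{i\leq\varepsilon n}\binom ni$. For $\varepsilon\leq1/2$, we have $\log B_\varepsilon\leq nH_2(\varepsilon)$, where $H_2$ is the binary entropy function.

Let $n=\lceil tr\rceil$, with $m$ so large that $n\omega\leq1$. Let the $y(s)$ be independent and uniform on $[0,1/n]$. Let $D(y)$ be a largest set of locations on which $y\leq w$ for some $w\in\W$, with ties broken by a fixed ordering of the subsets of $\mathbb{S}$. Then $|D(y)|$ has the null distribution of $Z(n)$.

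For a list $F$ with heights in $[0,1/n]$, let $y^F$ be obtained by overwriting $y$ at the locations of $F$ with the heights of $F$. Define
\[
\phi(F)=\Pr\{\text{every location of $F$ belongs to }D(y^F)\},
\]
and put $\phi=0$ on all other lists. Counting the ordered $k$-tuples in $D(y)$ and using (A.3) gives
\[
\int_{\text{lists of length }k}\phi=\frac{\E(|D(y)|)_k}{n^k}\leq e\sqrt k\left(\frac{M(n)}n\right)^k.\eqno{(\mathrm A.4)}
\]

Fix a list $X$ of length $n$ covered by $w$. Among the sublists $F$ of $X$ that maximize $|D(y^F)|$, choose a shortest one. Every location of this $F$ belongs to $D(y^F)$. Indeed, an entry outside $D(y^F)$ could be dropped without lowering the maximum.

Let $N$ count the locations outside $X$ with $y(s)\leq w(s)$, so that $\E N\geq n-n^2\omega$. Overwriting one coordinate raises the maximum by at most one. Therefore
\[
|D(y)|+|F|\geq|D(y^F)|\geq|D(y^X)|\geq n+N.
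\]
By Lemma 2, $\E(n-|F|)\leq M(n)-n+n^2\omega=o(n)$, uniformly in $X$.

Given $\varepsilon$, choose $0<\varepsilon'\leq\min(\varepsilon,1/2)$ with $H_2(\varepsilon')\leq\varepsilon/2$. For large $m$, Markov's inequality gives $|F|\geq(1-\varepsilon')n$ with probability at least $1/2$. There are $B_{\varepsilon'}$ sublists of $X$ of such lengths, so one of them has $\phi\geq1/(2B_{\varepsilon'})$.

Let $\mathcal C$ consist of all lists with length in $[(1-\varepsilon')n,n]$ and $\phi\geq1/(2B_{\varepsilon'})$. It contains a sublist of every covered $X$. By (A.4), its volume is at most
\[
2B_{\varepsilon'}\,e\,n^{3/2}\{M(n)/n\}^n\leq\exp\{\varepsilon n/2+o(n)\}.
\]
This proves (iv).

{\bf Step 4: (iv) implies (iii).} Fix $t\in(0,1]$, and choose $\varepsilon\leq1/2$ with $H_2(\varepsilon)+\varepsilon<(1-\varepsilon)\log(1+t)$. Put $n=\lceil tr\rceil$ and $v=\lceil(1+t)r\rceil+n$. Take $\mathcal C$ as in the definition of $S_n^\varepsilon$, with volume at most $2e^{\varepsilon n}$, and let $\mathcal C_k$ be its part of length $k$. For null $p$-values, let $Y_k$ count the lists in $\mathcal C_k$ formed from the points $(s,p(s)/r)$. Then $\E Y_k\leq r^k\vol(\mathcal C_k)$.

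If $Z(r)\geq v$, then some $v$ of these points lie in a single $\Omega_w$. A uniformly random list of $n$ of them is covered, so it has a sublist in $\mathcal C$ of length at least $(1-\varepsilon)n$. Its sublist in any $k$ given positions is uniform over $(v)_k$ possibilities. Hence
\[
I\{Z(r)\geq v\}\leq\sum_{(1-\varepsilon)n\leq k\leq n}\binom nk\frac{Y_k}{(v)_k}.
\]
Since $(v)_k\geq\{(1+t)r\}^k$, taking expectations gives
\[
\Pr\{Z(r)\geq v\}\leq2B_\varepsilon\,e^{\varepsilon n}(1+t)^{-(1-\varepsilon)n}\longrightarrow0.
\]
The lower tail in (A.2) now forces $M(r)\leq v+O(\sqrt v)$. Thus $\limsup_m M(r)/r\leq1+2t$. As $t$ is arbitrary and $M(r)\geq r$ for large $m$, (iii) follows.

{\bf Step 5: condition (v).} Summing over the last location shows that $C_j\leq C_{j+1}$. So (v) and Proposition 1 give $\log S_n\leq o(r)$ for $n\leq r$, which implies (iv).

Conversely, assume (iv) and let $S_1$ be bounded. Each erased entry lies in $\bigcup_w\Omega_w$, which has volume $S_1$. With $n=r$, this gives $S_r\leq B_\varepsilon S_1^{\varepsilon r}S_r^{\varepsilon}$. Since $\varepsilon$ is arbitrary, $\log S_r\leq o(r)$.

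Appending an entry at a new location shows that $S_{j+1}\geq(1-j\omega)S_j$, where $S_0=1$. In the sum $C_r$, group the sequences by the positions that repeat an earlier location. Each such position has at most $r$ possible values, each of weight at most $\omega$. If there are $i$ such positions, the others contribute at most $S_{r-i}$. Therefore
\[
1\leq C_r\leq\sum_{i=0}^r\binom ri(r\omega)^iS_{r-i}\leq\left(\frac{1+r\omega}{1-r\omega}\right)^rS_r\leq e^{o(r)}.
\]
This proves (v) and completes the proof of Theorem 4.
\end{proof}

\subsection*{A.5 Proof of Proposition 1}

\begin{proof}
The argument updates a predictor only at its mistakes, a device familiar from sample compression (Floyd \& Warmuth, 1995). Put $\rho=\log C_j$. The function
\[
Q(s_1,\ldots,s_j)=C_j^{-1}\max_w\prod_iw(s_i)
\]
is a probability density with respect to $\prod_ia(s_i)$. Summing out coordinates shows that its marginals satisfy
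\[
Q(s_1,\ldots,s_k)\geq e^{-\rho}\prod_{i\leq k}w(s_i)\qquad\text{for all }k\leq j,\ w\in\W.\eqno{(\mathrm A.5)}
\]

Read a covered list from left to right, keeping a history that is initially empty. At entry $i$, let $q_i$ be the conditional density under $Q$ of the next location given the history. If $y_i\leq q_i(s_i)$, leave the history unchanged. Otherwise call the entry a mistake, put $u_i=\log\{y_i/q_i(s_i)\}>0$, and append $s_i$ to the history. Apply (A.5) to the history and a covering $w$. It shows that all these quantities are well defined and that $\sum u_i\leq\rho$.

Fix the positions of the $k$ mistakes, and integrate over the entries in reverse order. An entry that is not a mistake contributes volume at most $\sum_sa(s)q_i(s)=1$. At a mistake, $a(s)\,dy=a(s)q_i(s)e^{u}du$, which sums over $s$ to $e^udu$. The volume of these lists is therefore at most
\[
\int_{u_1,\ldots,u_k>0,\ \sum u_i\leq\rho}e^{\sum u_i}\,du\leq e^\rho\frac{\rho^k}{k!}.
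\]
Summing over the positions of the mistakes gives
\[
S_j\leq e^\rho\sum_k\binom jk\frac{\rho^k}{k!}\leq e^\rho\sum_k\frac{(j\rho)^k}{(k!)^2}\leq e^{\rho+2\sqrt{j\rho}}.\qedhere
\]
\end{proof}

\subsection*{A.6 Proofs of Propositions 2 and 3}

\begin{proof}[\bf Proof of Proposition 2]
We allow repeated locations, which can only increase the volumes.

(a) and (b). Order the class by $1/k$ or by $i$. At each location the weight is then unimodal in the index. For (a), this holds because $\log w_k(s)$ is concave in $1/k$. For a finite subfamily with regions $\Omega_1,\Omega_2,\ldots$ in this order, the sets $\Omega_1$ and $\Omega_l\setminus\Omega_{l-1}$, $l\geq2$, are therefore disjoint. Hence
\[
\vol\Big(\bigcup_l\Omega_l^{\,j}\Big)\leq1+j\sum_{l\geq2}\vol(\Omega_l\setminus\Omega_{l-1})\leq1+j(S_1-1).
\]
By monotone convergence, the bound holds for a countable dense subfamily. That subfamily covers every covered list after the heights are multiplied by $1-\varepsilon$, so the bound holds for the closure. In (b), $S_1=L$.

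(c) Suppose that $n_g$ entries fall in block $g$. Multiply their heights by the total $a$-mass of the block, and let $x_g$ be the largest rescaled height. The entries are covered if and only if $\sum_gx_g\leq1$. Taking products over the occupied blocks, their volume is
\[
\frac{j!}{\prod_gn_g!}\int_{\sum x_g\leq1}\prod_gn_gx_g^{n_g-1}\,dx=1.
\]
There are $\binom{j+G-1}j$ possible vectors $(n_g)$.

(d) The entries are covered if and only if the least nonincreasing function above them has mass $x\leq1$. Suppose that this staircase has $k$ corners, at ranks $i_1<\cdots<i_k$ and heights $y_1>\cdots>y_k>y_{k+1}=0$. Then $x=\sum_lx_l$, where $x_l=A_{i_l}(y_l-y_{l+1})$. The corners can be assigned to positions in $(j)_k$ ways, and the other entries lie anywhere under the staircase. These ranks thus contribute
\[
(j)_k\prod_l\frac{a(i_l)}{A_{i_l}}\int_{x\leq1}x^{j-k}\,dx_1\cdots dx_k=\binom{j-1}{k-1}\prod_l\frac{a(i_l)}{A_{i_l}}.
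\]
Summing over the ranks and over $k$ gives $S_j\leq\sum_k\binom jkL^k/k!\leq e^{2\sqrt{jL}}$.

(e) The ball has an $\varepsilon$-net in the supremum norm with at most $\exp(K'\varepsilon^{-d/\sigma})$ members (Kolmogorov \& Tikhomirov, 1959). Every $w$ is at most $e^{2\varepsilon}$ times the weight vector of a member. Hence $\log S_j\leq K'\varepsilon^{-d/\sigma}+2j\varepsilon$. Take $\varepsilon=j^{-\sigma/(d+\sigma)}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition 3]
Sufficiency follows from Proposition 2 and condition (iv).

For necessity, note that each class contains the convex hull of $G$ weight vectors $u_g$ that put mass at least $1/2$ on pairwise disjoint sets $J_g$. For blockwise weights, take $u_g$ uniform on block $g$. For monotone weights, take $u_g$ uniform on the first $2^g$ ranks, where $\sqrt m\leq2^g\leq m$, and let $J_g$ be the second half of those ranks. In this case $G$ is of order $\log m$.

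Suppose that $r/G$ is bounded along a subsequence. Put $c=\min(r,G/100)$, which is of order $r$, and let $k=\lceil2c\rceil$. Independently for each $g$, some $s\in J_g$ has a null $p$-value $p(s)\leq cu_g(s)/k$ with probability at least $1-e^{-c/(2k)}$. This exceeds $1/5$ for large $m$. With probability tending to one, the event therefore occurs for at least $k$ indices $g$. Averaging $k$ of these vectors $u_g$ shows that $Z(c)\geq k$. Hence $\liminf M(c)/c\geq2$ along the subsequence, and (iii) fails by Lemma 2.
\end{proof}

\newpage
\section*{References}

\begin{description}
\item Benjamini, Y., \& Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\sl Journal of the Royal Statistical Society Series B}, {\bf 57}(1), 289--300.
\item Benjamini, Y., \& Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. {\sl The Annals of Statistics}, {\bf 29}(4), 1165--1188.
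\item Blanchard, G., \& Roquain, E. (2008). Two simple sufficient conditions for FDR control. {\sl Electronic Journal of Statistics}, {\bf 2}, 963--992.
\item Boucheron, S., Lugosi, G., \& Massart, P. (2000). A sharp concentration inequality with applications. {\sl Random Structures \& Algorithms}, {\bf 16}(3), 277--292.
\item Bourgon, R., Gentleman, R., \& Huber, W. (2010). Independent filtering increases detection power for high-throughput experiments. {\sl Proceedings of the National Academy of Sciences}, {\bf 107}(21), 9546--9551.
\item Cai, T. T., Sun, W., \& Xia, Y. (2022). LAWS: A locally adaptive weighting and screening approach to spatial multiple testing. {\sl Journal of the American Statistical Association}, {\bf 117}(539), 1370--1383.
\item Durand, G. (2019). Adaptive $p$-value weighting with power optimality. {\sl Electronic Journal of Statistics}, {\bf 13}(2), 3336--3385.
\item Ferreira, J. A., \& Zwinderman, A. H. (2006). On the Benjamini--Hochberg method. {\sl The Annals of Statistics}, {\bf 34}(4), 1827--1849.
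\item Floyd, S., \& Warmuth, M. (1995). Sample compression, learnability, and the Vapnik--Chervonenkis dimension. {\sl Machine Learning}, {\bf 21}(3), 269--304.
\item Genovese, C. R., Roeder, K., \& Wasserman, L. (2006). False discovery control with $p$-value weighting. {\sl Biometrika}, {\bf 93}(3), 509--524.
\item Ignatiadis, N., \& Huber, W. (2021). Covariate powered cross-weighted multiple testing. {\sl Journal of the Royal Statistical Society Series B}, {\bf 83}(4), 720--751.
\item Ignatiadis, N., Klaus, B., Zaugg, J. B., \& Huber, W. (2016). Data-driven hypothesis weighting increases detection power in genome-scale multiple testing. {\sl Nature Methods}, {\bf 13}(7), 577--580.
\item Kolmogorov, A. N., \& Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\sl Uspekhi Matematicheskikh Nauk}, {\bf 14}(2), 3--86.
\item Lei, L., \& Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. {\sl Journal of the Royal Statistical Society Series B}, {\bf 80}(4), 649--679.
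\item Li, A., \& Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. {\sl Journal of the Royal Statistical Society Series B}, {\bf 81}(1), 45--74.
\item Love, M. I., Huber, W., \& Anders, S. (2014). Moderated estimation of fold change and dispersion for RNA-seq data with DESeq2. {\sl Genome Biology}, {\bf 15}, 550.
\item Mossel, E., Niles-Weed, J., Sun, N., \& Zadik, I. (2022). A second moment proof of the spread lemma. {\sl arXiv preprint arXiv:2209.11347}.
\item Oh, S. (2026). Certifying a sufficient Gaussian dependence regime for learned weighted FDR control. {\sl arXiv preprint arXiv:2611.33892}.
\item Park, J., \& Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. {\sl Annals of Mathematics}, {\bf 199}(3), 1293--1321.
\item Perets, B., \& Mannor, S. (2026). Controlling false discovery in arbitrarily structured hypothesis spaces via reproducing kernels. {\sl arXiv preprint arXiv:2605.17559}.
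\item Roquain, E., \& van de Wiel, M. A. (2009). Optimal weighting for false discovery rate control. {\sl Electronic Journal of Statistics}, {\bf 3}, 678--711.
\item Shtarkov, Y. M. (1987). Universal sequential coding of single messages. {\sl Problems of Information Transmission}, {\bf 23}(3), 175--186.
\item Vapnik, V. N., \& Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. {\sl Theory of Probability and Its Applications}, {\bf 16}(2), 264--280.
\item Wang, P., Yan, P., \& Li, C. (2023). STRAW: Structure-adaptive weighting procedure for large-scale spatial multiple testing. {\sl arXiv preprint arXiv:2309.15699}.
\item Zhao, H., \& Zhang, J. (2014). Weighted $p$-value procedures for controlling FDR of grouped hypotheses. {\sl Journal of Statistical Planning and Inference}, {\bf 151--152}, 90--106.
\end{description}

\end{document}
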